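# MINIMAX ESTIMATION OF THE BENEFIT OF INDIVIDUALIZED TREATMENT BASED ON FUNCTIONAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a randomized trial reveals the value of the optimal individualized treatment rule, and the distribution of the treatment effect, in a functional linear model. Let $s>1/2$ be the regularity determined by the source condition and the two kernels, and let $\gamma$ be the margin exponent. For sub-Gaussian predictors of unknown law, the minimax rate for the optimal value is $n^{-1/2}+n^{-2s(1+\gamma)/(4s+1)}$. Root-$n$ estimation is therefore possible exactly when $4s\gamma\ge1$, which is half the margin exponent needed to learn a rule with root-$n$ regret. The distribution of the effect has minimax Wasserstein rate $n^{-2s/(4s+1)}$. Using lattices built from finite fields, we show that this last rate fails by a power of $n$ under the fourth moment condition customary in functional data analysis. For large $s$ it fails under a moment condition of any given order.

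*Key words and phrases.* Individualized treatment rules, functional data, optimal value, margin condition, minimax rates, lattices.

## 1. Introduction.

An individualized treatment rule (ITR) based on images or spectra requires a costly measurement from every future patient. Before adopting one, we want to know what the best such rule would achieve and how much the effect of treatment varies between patients. Fan, Lv and Shi [6] bounded the regret of a kernel version of D-learning [18] in a functional linear model. We study these two questions in that model.

Let $\mathcal T$ be a compact subset of a Euclidean space. We observe $n$ independent copies $(x_i,a_i,y_i)$ of $(X,A,Y)\sim\rho$. The predictor $X\in L^2(\mathcal T)$ is centered, with $\mathbb E\|X\|^2<\infty$. The treatment $A$ is uniform on $\{-1,1\}$ and independent of $X$, and the outcome $Y$ is real. Put $U=AY$ and assume
$$\mathbb E[U|X]=\eta_0(X)=\langle\beta_0,X\rangle,\qquad\beta_0\in L^2(\mathcal T).$$
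No model is imposed on the main effect. A rule $f$ has value $V(f)=\mathbb E[Y|A=f(X)]=\mathbb E[Y+Uf(X)]$. With $\operatorname{sign}(0)=1$, the optimal rule is $f^*=\operatorname{sign}(\eta_0)$, and its value is
$$V^*=\mathbb EY+\mathbb E|\eta_0(X)|.$$
Let $\nu_0$ be the law of $\eta_0(X)$, which is half the conditional average treatment effect. We measure errors in $\nu_0$ by the Wasserstein distance $W_1$.

Let $K$ be a continuous positive semi-definite kernel whose integral operator $L_K$ has infinite rank, and let $L_C$ be the covariance operator of $X$. Define
$$T_0=L_K^{1/2}L_CL_K^{1/2},\qquad T_1=L_C^{1/2}L_KL_C^{1/2}.$$
Fix $B\ge10$, $\gamma\ge0$, $0<\theta\le\frac12$ and $\alpha>0$ such that
$$s:=2\alpha\theta>\tfrac12 .$$

**Assumption 1.** $\operatorname{Prob}\{|\eta_0(X)|\le t\}\le Bt^\gamma$ for all $t>0$.

**Assumption 2.** $\mathbb EY^4\le B$, and $\mathbb Ee^{\langle\beta,X\rangle}\le\exp(B\|L_C^{1/2}\beta\|^2)$ for all $\beta\in L^2(\mathcal T)$.

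**Assumption 3.** $L_C^{1/2}\beta_0=T_1^\theta\psi_0$ with $\|\psi_0\|\le B$.

**Assumption 4.** The eigenvalues of $T_0$ satisfy $\lambda_j\le Bj^{-2\alpha}$.

Denote by $\mathcal P_\gamma$ the class of all such $\rho$. Assumption 1 is void for $\gamma=0$. For $\gamma>0$ it excludes an atom at zero, unlike the version stated in [6]. Assumption 2 strengthens the fourth moment condition on $X$ used there, and Theorem 1.4 examines this difference. Assumptions 3 and 4 are the usual source and capacity conditions. Slopes in a ball of the reproducing kernel Hilbert space correspond to $\theta=\frac12$, and then $s>\frac12$ only says that the eigenvalue bound is summable.

The symbols $O_P$ and $o_P$ are uniform over the class under consideration. Estimators may be randomized.

**Theorem 1.1.** *Let $r_n=n^{-1/2}+n^{-2s(1+\gamma)/(4s+1)}$. There is an estimator $\hat V$, depending on $K,\alpha,\theta,B$ but not on $\gamma$ or the law of $X$, such that over $\mathcal P_\gamma$,*
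$$\hat V-V^*=O_P(r_n).$$
*If $4s\gamma>1$, then*
$$\hat V-V^*=\frac1n\sum_{i=1}^n\big[y_i(1+a_if^*(x_i))-V^*\big]+o_P(n^{-1/2}).\tag{1}$$

**Theorem 1.2.** *There is $c>0$ such that, for large $n$, every estimator satisfies*
$$\sup_{\mathcal P_\gamma}\operatorname{Prob}\{|\hat V-V^*|\ge cr_n\}\ge\tfrac13 .$$
*If $\gamma\le1$, every rule $\hat f$ computed from the sample satisfies*
$$\sup_{\mathcal P_\gamma}\operatorname{Prob}\big\{V^*-V(\hat f)\ge cn^{-s(1+\gamma)/(2s+1)}\big\}\ge\tfrac17 .$$

**Remark 1.** The standard approach to root-$n$ inference on $V^*$ evaluates a learned rule whose regret is $o_P(n^{-1/2})$ [15, 23]. By Theorem 1.2, this requires $2s\gamma>1$ on our class. Expansion (1) needs only $4s\gamma>1$, and it gives asymptotic normality whenever the variance of the summand is bounded away from zero. For $s=1$, the critical margin exponent drops from $1/2$ to $1/4$.

**Theorem 1.3.** *The minimax rate for $\nu_0$ over $\mathcal P_0$ is*
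$$h=n^{-\frac{2s}{4s+1}}=n^{-\frac12+\frac1{8s+2}}.$$
*That is, some estimator has $W_1(\hat\nu,\nu_0)=O_P(h)$, and for large $n$ every estimator has $\sup_{\mathcal P_0}\operatorname{Prob}\{W_1(\hat\nu,\nu_0)\ge ch\}\ge\frac13$.*

This is the classical rate for merely detecting a signal of regularity $s$ [8]. One might expect a few moments of $X$ to be enough for it, but they are not. For even $q\ge4$, let $\mathcal M_q$ be defined as $\mathcal P_0$, with the exponential inequality in Assumption 2 replaced by
$$\mathbb E\langle\beta,X\rangle^q\le\kappa_q\big(\mathbb E\langle\beta,X\rangle^2\big)^{q/2},\qquad\kappa_q=\prod_{i=1}^{q/2-1}(2^i+1).$$
For $q=4$ this is the condition of [6], with the Gaussian constant $\kappa_4=3$.

**Theorem 1.4.** *Put $\omega_4=\frac13$, and $\omega_q=\frac14+\frac{2^{-q-2}}{q+1}$ for $q\ge6$. There is $c>0$ such that, for large $n$, every estimator satisfies*
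$$\sup_{\mathcal M_q}\operatorname{Prob}\Big\{W_1(\hat\nu,\nu_0)\ge\frac{c}{\log n}\,n^{-\frac12+\frac{\omega_q}{2s+1}}\Big\}\ge\tfrac13 .$$
*This holds even if the law of $X$ is known and the noise is standard normal. The bound exceeds $h$ by a power of $n$ for $q=4$ and every $s>\frac12$, and for any $q$ once $s\ge(q+1)2^{q-2}$.*

**Remark 2.** In Gaussian white noise and sequence models, estimating an $L^1$ norm is only logarithmically easier than estimating the signal [3, 13]. Koch et al. [9] obtain a similar conclusion for policy values. Kong, Valiant and Brunskill [11] discovered that, with Gaussian covariates in $\mathbb R^d$ of known covariance, a number of observations of order $\sqrt d$ suffices for the optimal value. Lee et al. [12] extended this to covariates with known moments, at a cost exponential in the inverse accuracy. These two papers are the closest earlier work. They do not address the margin condition or the root-$n$ threshold. A smoothed distribution function of the treatment effect is estimated in [14].

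**Remark 3.** We borrow band-limited approximation of a nonsmooth functional from the approach of [13], Poisson products from Monte Carlo methods [2], and minimum distance fitting from robust statistics [4]. Two further steps produce the factor $h^\gamma$. Proposition 3 compresses the predictor while nearly preserving the value. It uses a Gaussian channel, as in stochastic localization [5], and an information bound as in [22]. Proposition 4 confines the variance to the decision boundary, using the complete bipartite case of Sidorenko's inequality [24]. Theorem 1.4 combines lattice smoothing [19], the reverse Minkowski theorem [20], and Ax's divisibility method [1].

## 2. Preliminaries.

We write $\lesssim$ for inequality up to a constant depending only on the class, and we take $n$ large. "With high probability" means with probability tending to one uniformly. Put
$$d=n^{\frac2{4s+1}},\quad h=d^{-s},\quad k=\lceil n^{\frac1{2s+1}}\rceil,\quad\varepsilon=n^{-\frac s{2s+1}},\quad N=\Big(\frac{\sqrt n}{\varepsilon\log n}\Big)^{\frac2{2s+1}}.$$
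Then $nh^2=\sqrt d$, $N=o(n)$, $N^{-s}\log n=o(h)$ and $h=o(\varepsilon)$.

Discarding at most four observations, split the sample into five equal folds. We use the following consequence of [10, Theorem 9]. If a centered Hilbert space valued vector is sub-Gaussian relative to its covariance $\Sigma$, and $\|\Sigma\|\le2$, then for $t\ge1$ its empirical covariance on a fold satisfies, with probability at least $1-e^{-t}$,
$$\|\hat\Sigma-\Sigma\|\lesssim\sqrt x+x,\qquad x=(\operatorname{Tr}\Sigma+t)/n.\tag{2}$$

Let $\hat T$ be the average of $Z\otimes Z$ over the first fold, where $Z=L_K^{1/2}X$. Let $(\hat\lambda_j,\hat\phi_j)_{j\le D}$ be its eigenpairs with $\hat\lambda_j\ge\lambda:=N^{-2\alpha}$, in decreasing order, and set $\xi_j=\hat\lambda_j^{-1/2}\langle Z,\hat\phi_j\rangle$. On the second fold, regress $U$ on the coordinates $\xi_j$ with $j\le\min(k,D)$. Pad the least squares coefficients with zeros to obtain $\tilde b\in\mathbb R^D$. Conditionally on these two folds, define
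$$v=\xi(U-\tilde b\cdot\xi),\qquad\bar b=\tilde b+\mathbb Ev,\qquad\tilde\eta=\tilde b\cdot\xi,\qquad\bar\eta=\bar b\cdot\xi .$$
For a sufficiently large constant $R$, put
$$\mathcal E=\Big\{u\in\mathbb R^D:\sum_jj^{2s}u_j^2\le R^2\Big\},\qquad\mathcal B=\{u\in\mathcal E:|u-\tilde b|\le2\varepsilon\log n\}.$$
Write $\kappa=2B$, and let $\|\cdot\|_2$ be the norm of $L^2(\rho)$.

**Proposition 1.** *With high probability the following hold.*

(i) *$D\lesssim N$, $\mathbb E\xi\xi^T\preceq2I$, $\mathbb Ee^{u\cdot\xi}\le e^{\kappa|u|^2}$ for all $u$, and $\|\mathbb Evv^T\|\lesssim1$.*

(ii) *$\bar b\in\mathcal B$, $\|\tilde\eta-\eta_0\|_2\lesssim\varepsilon\log n$ and $\|\bar\eta-\eta_0\|_2\lesssim N^{-s}$.*

*Proof.* Since $2\alpha>1$, we have $\operatorname{Tr}((T_0+\lambda)^{-1}T_0)\lesssim N$. Apply (2) to $(T_0+\lambda)^{-1/2}Z$ with $t=N$. With high probability,
$$|\langle f,(\hat T-T_0)f\rangle|\lesssim\sqrt{N/n}\,\langle f,(T_0+\lambda)f\rangle\quad\text{for all }f.$$
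Thus $\frac12(T_0+\lambda)\preceq\hat T+\lambda\preceq\frac32(T_0+\lambda)$. This gives $\hat\lambda_j\le3\lambda_j$ for $j\le D$, and hence $D\lesssim N$. On the span of $\hat\phi_1,\dots,\hat\phi_D$, the quadratic form of $T_0+\lambda$ is at most that of $4\hat T$. Therefore $\Sigma=\mathbb E\xi\xi^T$ satisfies $\|\Sigma-I\|\lesssim\sqrt{N/n}$.

As in [6], let $f_\lambda=(T_0+\lambda)^{-1}L_K^{1/2}L_C\beta_0$. Assumption 3 and the spectral theorem give
$$\|\eta_0-\langle f_\lambda,Z\rangle\|_2=\|\lambda(T_1+\lambda)^{-1}T_1^\theta\psi_0\|\le B\lambda^\theta,\qquad\langle f_\lambda,(T_0+\lambda)^{1-2\theta}f_\lambda\rangle\le B^2.$$
By operator monotonicity of $t^{1-2\theta}$, we get $\langle f_\lambda,(\hat T+\lambda)^{1-2\theta}f_\lambda\rangle\le2B^2$. Put $b_j=\hat\lambda_j^{1/2}\langle f_\lambda,\hat\phi_j\rangle$, and let $f^\perp$ be the part of $f_\lambda$ orthogonal to $\hat\phi_1,\dots,\hat\phi_D$. Then $\langle f^\perp,T_0f^\perp\rangle\le2\langle f^\perp,(\hat T+\lambda)f^\perp\rangle\lesssim\lambda^{2\theta}$. Since $\hat\lambda_j^{2\theta}\lesssim j^{-2s}$, we obtain
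$$\sum_jj^{2s}b_j^2\lesssim1,\qquad\|\eta_0-b\cdot\xi\|_2\lesssim N^{-s}.$$

By (2), the least squares Gram matrix is at least $I/2$ with high probability. The second-fold average of $\xi_{\le k}(U-b_{\le k}\cdot\xi_{\le k})$ has mean of norm $\lesssim\varepsilon$. Its total variance is $\lesssim k/n\lesssim\varepsilon^2$, by Cauchy–Schwarz and Assumption 2. Hence $|\tilde b-b|\le\varepsilon\log n$ with high probability. Now
$$\bar b-b=(I-\Sigma)(\tilde b-b)+\mathbb E[\xi(\eta_0-b\cdot\xi)],$$
so the choice of $N$ gives $|\bar b-b|\lesssim N^{-s}$. As $D\lesssim N$, this proves (ii). Finally, $\mathbb E(u\cdot v)^2\lesssim|u|^2$ by Cauchy–Schwarz. $\square$

In the analysis below we condition on the first two folds and assume (i) and (ii).

Let $\tilde f=\operatorname{sign}(\tilde\eta)$ and $\ell(t)=|t|-t$. Then
$$V^*=V(\tilde f)+\mathbb E\ell(\tilde f\eta_0).\tag{3}$$
We shall estimate the last term, which is the regret of $\tilde f$.

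Let $\zeta$ have distribution function $\Psi$, with density proportional to $(\sin(t/4)/t)^4$. Write $\sin(t/4)/t=\frac12\int_{-1/4}^{1/4}e^{ixt}dx$. Integration by parts bounds its $j$-th derivative by $4^{-j}\min(\frac14,\frac2{|t|})$. The Leibniz rule then gives
$$|\Psi^{(j)}(t)|\lesssim(1+|t|)^{-4}\quad\text{uniformly in }j\ge1.\tag{4}$$
Put $\ell_h(t)=\mathbb E\ell(t+h\zeta)$ and $g(t)=h^2/(h+|t|)$. We have $\ell_h(t)-\ell(t)=2h\mathbb E(\zeta-|t|/h)_+$ and $\ell_h'(t)=2\Psi(t/h)-2$. Thus
$$0\le\ell_h-\ell\lesssim g,\qquad\ell_h'(t)^2\lesssim1_{\{t<0\}}+g(t)/h,\qquad|\ell_h^{(j)}|\lesssim h^{-j}g\quad(j\ge2).\tag{5}$$

For a probability measure $Q$ on $\mathbb R^D$, write $Q[\phi](u)=\int\phi(u\cdot z)\,dQ(z)$. For a large constant $c_1$, let $\mathcal Q$ consist of those $Q$ for which
$$Q\{|z|^2\le c_1d\}=1,\qquad\int e^{u\cdot z}dQ(z)\le3e^{\kappa|u|^2}\quad\text{for all }u.$$

Let $v_1,v_2,\dots$ be the values of $v$ on the fourth fold. Draw an independent Poisson variable $M$ with mean $\mu=n/10$, and define
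$$\mathcal DF=\Big[\prod_{i=1}^M(1+\mu^{-1}v_i\cdot\nabla)F\Big](\tilde b).$$
With high probability $M\le n/5$, so we may analyze $\mathcal D$ as if the sequence $(v_i)$ were infinite. Put $\Gamma=\mu^{-1}\mathbb Evv^T$, so that $\|\Gamma\|\lesssim1/n$.

**Proposition 2.** *Let $Q\in\mathcal Q$, and suppose $\sup|\phi^{(j)}|\lesssim h^{-j}$ for all $j\ge1$. Then $\mathcal DQ[\phi]$ has mean $Q[\phi](\bar b)$ and variance*
$$\sum_{j\ge1}\frac1{j!}\iint(z\cdot\Gamma z')^j\,\phi^{(j)}(\bar b\cdot z)\,\phi^{(j)}(\bar b\cdot z')\,dQ(z)\,dQ(z').\tag{6}$$

*Proof.* The Poisson generating function gives
$$\mathbb E\prod_{i\le M}\Big(1+\frac{x\,v_i\cdot z}\mu\Big)\Big(1+\frac{x'\,v_i\cdot z'}\mu\Big)=\exp\big(x\,\mathbb Ev\cdot z+x'\,\mathbb Ev\cdot z'+xx'\,z\cdot\Gamma z'\big).$$
The same formula with absolute values inside the product shows that both sides are absolutely convergent power series in $x,x'$, uniformly for bounded $z,z'$. We may therefore substitute $\phi^{(j)}(\tilde b\cdot z)\phi^{(j')}(\tilde b\cdot z')$ for $x^jx'^{j'}$. By Taylor's formula, the first two terms in the exponent move $\tilde b$ to $\bar b$. Integration against $Q\otimes Q$ shows that the second moment is (6) with the term $j=0$ included. The one-variable version gives the mean. $\square$

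We can now define the estimator. Let $P$ be the law of $z=\tilde f(X)\xi$, and let $P_3$ be its empirical law on the third fold. With $c_2$ from Proposition 3 below, choose $\hat Q\in\mathcal Q$ minimizing
$$\sup_{u\in\mathcal B}\Big\{\big|Q[\ell_h](u)-P_3[\ell](u)\big|+Q[g](u)-c_2P_3[g](u)\Big\}.\tag{7}$$
All minimizations over measures are carried out to within $1/n$ over a countable dense subset, which ensures measurability. Set
$$\hat V_1=\frac5n\sum_{i\in\text{fold }5}y_i(1+a_i\tilde f(x_i))+\mathcal D\hat Q[\ell_h],$$
and set $\hat V_1=0$ if some step is undefined. Let $\hat V$ be the average of this statistic over the five cyclic permutations of the folds. By (3),
$$\hat V_1-V^*=S_1+S_2+S_3+\mathcal A,\tag{8}$$
where $S_1$ is the fifth-fold average minus $V(\tilde f)$, and
$$S_2=\mathcal D\hat Q[\ell_h]-\hat Q[\ell_h](\bar b),\quad S_3=\hat Q[\ell_h](\bar b)-P[\ell](\bar b),\quad\mathcal A=\mathbb E\ell(\tilde f\bar\eta)-\mathbb E\ell(\tilde f\eta_0).$$

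## 3. Error analysis.

Both $z=\tilde f\xi$ and $z=\xi$ satisfy $\mathbb Ee^{u\cdot z}\le2e^{\kappa|u|^2}$. Let $G$ be an independent standard Gaussian vector and $a_0=1/(8\kappa)$. For symmetric $\Theta$ with $\|\Theta\|\le1$,
$$\mathbb Ee^{a_0|\Theta z|^2}=\mathbb Ee^{\sqrt{2a_0}\,G\cdot\Theta z}\le2\,\mathbb Ee^{|\Theta G|^2/4}\le2e^{\operatorname{Tr}\Theta^2/2}.\tag{9}$$

The squared norm of $z$ is of order $D$, which may be much larger than $d$. Deleting coordinates could change the value by a multiple of $h$, which is too much when $\gamma>0$. We replace $z$ by a conditional mean instead.

**Proposition 3.** *For suitable constants $c_1,c_2$, there is $Q^*\in\mathcal Q$ such that for all $u\in\mathcal E$,*
$$\big|Q^*[\ell_h](u)-P[\ell](u)\big|+Q^*[g](u)\le c_2P[g](u)+1/n.$$

*Proof.* Let $z\sim P$ and $\Lambda=\operatorname{diag}((d/j)^s)$. Put $W=\Lambda z+G$ and $z'=\mathbb E[z|W]$.

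**Step 1.** Approximation by $z'$. Fix $u\in\mathcal E$, and put $T=u\cdot z$ and $T'=u\cdot z'$. The variable $\Lambda^{-1}u\cdot W$ equals $T$ plus an independent centered Gaussian variable of standard deviation at most $Rh$. Its sign is a function of $W$. With $\Phi$ the standard normal distribution function,
$$\mathbb E|T|\ge\mathbb E|T'|\ge\mathbb E[T\operatorname{sign}(\Lambda^{-1}u\cdot W)]\ge\mathbb E|T|-2\,\mathbb E\big[|T|\,\Phi(-|T|/(Rh))\big].$$
Since $\mathbb ET=\mathbb ET'$, it follows that
$$0\le\mathbb E\ell(T)-\mathbb E\ell(T')=\mathbb E|T|-\mathbb E|T'|\lesssim\mathbb Eg(T).$$
The function $|t|+g(t)$ is convex, so Jensen's inequality gives
$$\mathbb Eg(T')\le\mathbb Eg(T)+\mathbb E|T|-\mathbb E|T'|\lesssim\mathbb Eg(T).$$
By (5), the law of $z'$ satisfies the required inequality, without the term $1/n$.

**Step 2.** The size of $z'$. Let $\iota=\log[p(W|z)/p(W)]$, where $p$ denotes the conditional or marginal density. Then $I(W)=\mathbb E[\iota|W]$ is the relative entropy of the conditional law of $z$ with respect to $P$. The entropy inequality gives $u\cdot z'\le I(W)+\log2+\kappa|u|^2$ for every $u$. Hence
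$$|z'|^2\le4\kappa(I(W)+\log2).$$
Let $p_0$ be the density of $N(0,I+\Lambda^2)$, and let $\Theta=\Lambda(I+\Lambda^2)^{-1/2}$. Since $s>\frac12$,
$$\operatorname{Tr}\Theta^2\le\log\det(I+\Lambda^2)\le d\int_0^\infty\log(1+x^{-2s})\,dx\lesssim d.$$
Expanding the Gaussian densities gives
$$\iota_0:=\log\frac{p(W|z)}{p_0(W)}\le\tfrac12\log\det(I+\Lambda^2)+\tfrac12|\Theta z|^2+G\cdot(I+\Lambda^2)^{-1/2}\Theta z.$$
Integrating in $G$ and applying (9), we find $\log\mathbb Ee^{a_0\iota_0}\lesssim d$. Also $\mathbb E(p_0(W)/p(W))^{a_0}\le1$. By the Jensen and Cauchy–Schwarz inequalities,
$$\log\mathbb Ee^{a_0I(W)/2}\le\log\mathbb Ee^{a_0\iota/2}\lesssim d.$$
Thus $\operatorname{Prob}\{|z'|^2>c_1d\}\le e^{-d}$ for large $c_1$.

Let $Q^*$ be the law of $z^*=z'1_{\{|z'|^2\le c_1d\}}$. Jensen's inequality gives $\mathbb Ee^{u\cdot z^*}\le1+2e^{\kappa|u|^2}$, so $Q^*\in\mathcal Q$. For $u\in\mathcal E$ we have $\mathbb E|u\cdot(z^*-z')|\lesssim e^{-d/2}$. Since $\ell_h$ and $g$ are 2-Lipschitz, the result follows. $\square$

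The next bound says that the exponential kernel arising from (6) has bounded average even on polynomially rare events. Put $J=\lceil\log n\rceil$.

**Proposition 4.** *Let $Q\in\mathcal Q$, $0\le w\le1$ and $p=\int w\,dQ$. Then*
$$\iint w(z)w(z')\,e^{|z\cdot\Gamma z'|/h^2}dQ(z)\,dQ(z')\lesssim p^{2-2/J}\lesssim(p+1/n)^2.$$

*Proof.* Assume $p>0$. It suffices to treat the kernels $e^{z\cdot\Theta z'}$ with $\Theta=\pm\Gamma/h^2$, for which $\|\Theta\|\lesssim d^{-1/2}$. Let $I_w$ be the corresponding integral, and put $Q_w=wQ/p$. For independent vectors $z_1,\dots,z_J,z_1',\dots,z_J'$, write $s_j=z_1+\dots+z_j$, and define $s_j'$ likewise. Two applications of Jensen's inequality, followed by $Q_w\le Q/p$, give
$$(I_w/p^2)^{J^2}\le\mathbb E_{Q_w}\prod_{i,j\le J}e^{z_i\cdot\Theta z_j'}\le p^{-2J}\,\mathbb E_Qe^{s_J\cdot\Theta s_J'}.$$
Integration in the $z_j'$ bounds the last expectation by $3^J\mathbb E_Qe^{a|s_J|^2}$, where $a=\kappa J\|\Theta\|^2\lesssim J/d$. For $t>0$, the definition of $\mathcal Q$ gives
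$$\mathbb E_Qe^{t|s_j|^2}\le3e^{tc_1d}\,\mathbb E_Qe^{(t+4\kappa t^2)|s_{j-1}|^2}.$$
Iterate this $J$ times, starting at $t=a$. For large $n$ we have $16\kappa aJ\le1$, so all coefficients stay below $2a$. Therefore
$$\log\mathbb E_Qe^{s_J\cdot\Theta s_J'}\le J\log9+2aJc_1d\lesssim J^2.$$
Taking $J^2$-th roots proves the first bound. The second follows from $n^{1/J}\le e$. $\square$

**Proof of Theorem 1.1.** If $\gamma>\frac12$, then $\mathcal P_\gamma\subset\mathcal P_{1/2}$, and $4s\cdot\frac12>1$. We may therefore assume $\gamma\le\frac12$. We bound the terms of (8) in turn.

**Step 1.** Bound on $\mathcal A$. The differences $\tilde\eta-\eta_0$ and $\bar\eta-\eta_0$ are linear in $X$. By Assumption 2 and Proposition 1, outside a set whose probability is smaller than any power of $1/n$,
$$|\tilde\eta-\eta_0|\lesssim\varepsilon\log^2n,\qquad|\bar\eta-\eta_0|\lesssim N^{-s}\log n=o(h).$$
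The exceptional set contributes negligibly to the expectations below, by Cauchy–Schwarz. Off this set, $\eta_0,\tilde\eta,\bar\eta$ have the same sign unless $|\eta_0|\lesssim\varepsilon\log^2n$. When they do, both $\ell(\tilde f\bar\eta)$ and $\ell(\tilde f\eta_0)$ vanish. Assumption 1 gives
$$\operatorname{Prob}\{\tilde f\ne f^*\}\lesssim\varepsilon^\gamma\log n,\quad P[\ell](\bar b)\lesssim\varepsilon^{1+\gamma}\log^3n,\quad|\mathcal A|\lesssim N^{-s}\varepsilon^\gamma\log^2n.\tag{10}$$
Off the exceptional set we also have $g(\bar\eta)\le2g(\eta_0)$. Hence
$$P[g](\bar b)\lesssim h\int_0^\infty\frac{\operatorname{Prob}\{|\eta_0|\le ht\}}{(1+t)^2}\,dt+\frac1n\lesssim h^{1+\gamma}.\tag{11}$$

Put $\gamma_*=1/(4s)$, so that $h^{1+\gamma_*}=n^{-1/2}$. Up to a power of $\log n$,
$$\sqrt n\,N^{-s}\varepsilon^{\gamma_*}=n^{-\frac{(4s+1)(2s-1)}{4(2s+1)^2}}.$$
Thus $\mathcal A=o(n^{-1/2})$ for $\gamma\ge\gamma_*$. For $\gamma<\gamma_*$, the ratio $N^{-s}\varepsilon^\gamma/h^{1+\gamma}$ is smaller still, because $h\le\varepsilon$. In all cases $\mathcal A=o(r_n)$.

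**Step 2.** Bound on $S_3$. Let
$$\Delta_n=\sum_{\phi\in\{\ell,g\}}\sup_{u\in\mathcal B}\big|(P_3-P)[\phi](u)\big|.$$
At $u=\tilde b$ we have $\ell(\tilde b\cdot z)=0$ and $0\le g\le h$. Let $S$ be the third-fold average of the vectors $z_i$ multiplied by independent random signs. Symmetrization and contraction [25] give
$$\mathbb E\Delta_n\lesssim h/\sqrt n+\mathbb E\sup_{u\in\mathcal B}|(u-\tilde b)\cdot S|.$$
Since $\tilde b_j=0$ for $j>k$, the supremum is at most
$$2\varepsilon\log n\,|S_{\le k}|+R\Big(\sum_{j>k}j^{-2s}S_j^2\Big)^{1/2}.$$
Each coordinate of $S$ has second moment $\lesssim1/n$. Hence $\mathbb E\Delta_n\lesssim\varepsilon^2\log n=o(n^{-1/2})$.

Compare $\hat Q$ with $Q^*$ in (7), evaluate at $\bar b\in\mathcal B$, and use (11). This gives
$$|S_3|+\hat Q[g](\bar b)\lesssim\Omega:=h^{1+\gamma}+\Delta_n+1/n=h^{1+\gamma}+o_P(n^{-1/2}).\tag{12}$$

**Step 3.** Bound on $S_2$. Given the first three folds, $S_2$ is centered and has variance (6) with $\phi=\ell_h$. Apply (5) and Proposition 4 with $w=g/h$. The terms with $j\ge2$ sum to
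$$\lesssim h^2(\Omega/h+1/n)^2\lesssim\Omega^2.$$
Measures in $\mathcal Q$ have bounded second moments in every direction. The term $j=1$ is therefore at most
$$\|\Gamma\|\,\Big|\int z\,\ell_h'(\bar b\cdot z)\,d\hat Q\Big|^2\lesssim n^{-1}\hat Q[(\ell_h')^2](\bar b)\lesssim n^{-1}.$$
Thus $S_2=O_P(r_n)$.

Now suppose $4s\gamma>1$, so that $\Omega=o_P(n^{-1/2})$. Apply Cauchy–Schwarz with the weight $g(t)/h=(1+|t|/h)^{-1}$, and use $\ell\le\ell_h$ and (12):
$$\hat Q\{\bar b\cdot z<0\}^2\le\frac{\hat Q[g](\bar b)}h\Big(1+\frac{\hat Q[\ell](\bar b)}h\Big)\lesssim\frac\Omega h\Big(1+\frac{P[\ell](\bar b)+\Omega}h\Big).$$
The right side is $o_P(1)$ by (10), because
$$n^{-1/2}\varepsilon^{1+\gamma_*}h^{-2}=n^{\frac1{8s+4}-\frac1{4s+1}}.$$
By (5), $\hat Q[(\ell_h')^2](\bar b)=o_P(1)$. Hence $S_2=o_P(n^{-1/2})$.

**Step 4.** Total bound. Clearly $S_1=O_P(n^{-1/2})$. Replacing $\tilde f$ by $f^*$ changes $S_1$ by a centered variable with variance $\lesssim n^{-1}\operatorname{Prob}\{\tilde f\ne f^*\}^{1/2}$. This is $o(1/n)$ when $\gamma>0$. Insert these bounds in (8) and average over the five permutations to obtain both assertions. $\square$

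**Proof of the upper bound in Theorem 1.3.** Now let $P$ and $P_3$ be the true and third-fold empirical laws of $\xi$. Write $Q^u$ for the law of $u\cdot z$ under $Q$. We first show that
$$\sup_{u\in\mathcal E}W_1(P_3^u,P^u)=O_P(n^{-1/2}\log n).\tag{13}$$
The left side is the supremum of $(P_3-P)[\phi](u)$ over $u\in\mathcal E$ and 1-Lipschitz $\phi$ with $\phi(0)=0$. By (9), the envelope $R(\sum_jj^{-2s}\xi_j^2)^{1/2}$ is sub-Gaussian. We may therefore clip $u\cdot\xi$ to $[-\log n,\log n]$ at a cost $O_P(1/n)$.

The standard entropy bounds for ellipsoids and Lipschitz functions [25, Chapter 5] show that the clipped class has $L^2(P_3)$ entropy
$$\lesssim(\|\hat\Sigma\|^{1/2}/t)^{1/s}+(\log n)/t,\qquad0<t\le\log n.$$
Here $\hat\Sigma$ is the third-fold covariance of $\xi$, and $\mathbb E\|\hat\Sigma\|\lesssim1$ by (2). Since $s>\frac12$, symmetrization and Dudley's entropy integral give (13).

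Choose $\hat Q\in\mathcal Q$ minimizing $\sup_{u\in\mathcal E}W_1(Q^u,P_3^u)$. Let $\xi^*$ equal $\xi_{\le d}$, padded with zeros, when $|\xi_{\le d}|^2\le c_1d$, and zero otherwise. Its law belongs to $\mathcal Q$. By (9) with $c_1$ large, $\mathbb E|u\cdot(\xi-\xi^*)|\lesssim h$ on $\mathcal E$. Together with (13) and Proposition 1, this gives $W_1(\hat Q^{\bar b},\nu_0)=O_P(h)$.

Define
$$H_t(u)=\int\Psi\big((t-u\cdot z)/h\big)\,d\hat Q(z),\qquad\hat H(t)=\mathcal DH_t.$$
The function $t\mapsto H_t(\bar b)$ is the distribution function of a law within $h\mathbb E|\zeta|$ of $\hat Q^{\bar b}$. By (4) and Propositions 2 and 4, conditionally on the first three folds,
$$\mathbb E|\hat H(t)-H_t(\bar b)|\lesssim p_t^{1-1/J},\qquad p_t=\int(1+|t-\bar b\cdot z|/h)^{-4}d\hat Q(z).$$
We have $\int p_t\,dt\le h$. For $|t|\le\sqrt n$, use $p_t^{1-1/J}\lesssim p_t+1/n$. For $|t|>\sqrt n$, the bound $|\bar b\cdot z|\lesssim\sqrt d$ gives $p_t^{1-1/J}\lesssim(h/t)^2$. Hence $\mathbb E\int|\hat H(t)-H_t(\bar b)|\,dt\lesssim h$.

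Let $\hat\nu$ be a law whose distribution function is closest to $\hat H$ in $L^1(\mathbb R)$. Since $W_1$ is the $L^1$ distance between distribution functions, $W_1(\hat\nu,\nu_0)=O_P(h)$. $\square$

## 4. Lower bounds.

Let $(\mu_j,e_j)$ be eigenpairs of $L_K$ with $\mu_j>0$. Given finitely many centered, uncorrelated scores $\xi_j$ of variance one, put
$$X=\sum_jj^{-\alpha}\mu_j^{-1/2}\xi_je_j,\qquad\beta_0=\sum_jj^\alpha\mu_j^{1/2}b_je_j.$$
Then $\eta_0=b\cdot\xi$, Assumption 4 holds, and Assumption 3 reads $\sum_jj^{2s}b_j^2\le B^2$. We specify the law of $(\xi,U)$, draw $A$ independently, and set $Y=AU$. In particular $V^*=\int|t|\,d\nu_0(t)$.

**Proof of Theorem 1.2 and of the lower bound in Theorem 1.3.** First take a single random sign $\xi_1$, standard normal noise, and $b_1\in\{1,1-\frac1{2\sqrt n}\}$. Both laws belong to $\mathcal P_\gamma$ for large $n$. By Pinsker's inequality, their samples are within $\frac14$ in total variation. This gives the term $n^{-1/2}$, which dominates if $\gamma>1$.

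Now let $\gamma\le1$. For an integer $m$ and a small constant $c_0$, put $\tau=c_0(m+1)^{-s}$ and $p=\tau^\gamma/2$. Let $\xi_0$ be zero with probability $p$ and a random sign otherwise. Let $G\sim N(0,I_m)$ and $\epsilon\sim N(0,1)$ be independent of $\xi_0$ and of each other. Use the scores $(\xi_0/\sqrt{1-p},G)$ and
$$U=\xi_0+b\cdot G+\sqrt{1-|b|^2}\,\epsilon,\qquad|b|\in\{\tau,2\tau\}.$$
Assumptions 2–4 hold. The density of $1+b\cdot G$ is at most one on $[-\frac12,\frac12]$, so
$$\operatorname{Prob}\{|\eta_0|\le t\}\le p\min(1,t/\tau)+\min(1,2t)\le3t^\gamma.$$
Thus Assumption 1 holds too. Since $\mathbb E|1+b\cdot G|$ increases with $|b|$, the optimal values for the two choices of $|b|$ differ by at least $\sqrt{2/\pi}\,p\tau$.

Take $m=\lceil d\rceil$. For each choice of $|b|$, give $b$ independent coordinates $\pm|b|/\sqrt m$. Let $L_b$ be the likelihood ratio of one observation against $b=0$. Mehler's formula gives $\mathbb E_0L_bL_{b'}=(1-b\cdot b')^{-1}$. If $S$ is a sum of $m$ random signs, each mixture therefore satisfies
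$$1+\chi^2=\mathbb E(1-|b|^2S/m)^{-n}\le\mathbb E\exp(8c_0^2|S|/\sqrt m).$$
The right side tends to one as $c_0\to0$, uniformly in $m$. For small $c_0$, the two mixtures are thus within $\frac14$ in total variation. Their optimal values differ by a multiple of $h^{1+\gamma}$, which proves the first assertion of Theorem 1.2. For $\gamma=0$ it also proves the lower bound in Theorem 1.3, since $|t|$ is 1-Lipschitz.

For the regret, take $m=k$ and the same prior with $|b|=\tau$. Given a rule $\hat f$, put $\hat u=\sqrt{\pi/2}\,\mathbb E[G\hat f(X)|\xi_0=0]$, where the expectation is over a new patient. Then $|\hat u|\le1$ and
$$V^*-V(\hat f)\ge\sqrt{2/\pi}\,p\,(\tau-b\cdot\hat u).$$
Changing one sign of $b$ gives a Kullback–Leibler divergence $\lesssim n\tau^2/m\le c_0^2$, and hence total variation at most $\frac14$ for small $c_0$. It follows that $\mathbb E|\mathbb E[b|\text{sample}]|^2\le\tau^2/4$, so $\mathbb E\,b\cdot\hat u\le\tau/2$. The variable $\tau-b\cdot\hat u$ lies in $[0,2\tau]$. It is therefore at least $\tau/4$ with probability at least $\frac17$. $\square$

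For Theorem 1.4 we need scores with bounded moments that generate a very sparse lattice.

**Proposition 5.** *Let $D=2^m-1$ with $m$ large. There is a centered random vector $\xi\in\{-1,1\}^D$ with identity covariance and $\mathbb E(u\cdot\xi)^q\le\kappa_q|u|^q$, whose support generates a lattice $L$ with the following property. For some $\Delta\gtrsim D^{\omega_q}$, every sublattice $L'\subset L$ satisfies $\det L'\ge\Delta^{\operatorname{rank}L'}$.*

*Proof.* Let $\mathbb F$ be the field with $2^m$ elements, and let $\chi(y)=(-1)^{\operatorname{tr}y}$, where $\operatorname{tr}$ is the trace to $\mathbb F_2$. Put
$$E=\{1,-1\}\ \text{ if }q=4,\qquad E=\{1\}\cup\{2^i+1:1\le i\le q/2\}\ \text{ if }q\ge6.$$
For $c\in\mathbb F^E$, define the vector $\sigma_c(x)=\chi(\sum_{t\in E}c_tx^t)$, indexed by $x\in\mathbb F^*$. Let $\xi=\sigma_c$ with $c$ uniform.

**Step 1.** Moments. The expectation of $\xi_{x_1}\cdots\xi_{x_j}$ is one if $\sum_ix_i^t=0$ for all $t\in E$, and zero otherwise. This gives the mean and covariance.

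For $q=4$, the equations imply either $x_1=x_2$ and $x_3=x_4$, or that the pairs $(x_1,x_2)$ and $(x_3,x_4)$ have the same sum and product. In both cases the indices are equal in pairs. Thus $\mathbb E(u\cdot\xi)^4\le3|u|^4$.

For $q\ge6$ we use self-dual codes, as in the theory of Clifford groups [17]. Let $x\in\mathbb F^q$ solve the equations. The coordinatewise powers $x^{2^i}$, $0\le i\le q/2$, are orthogonal to themselves and to each other. They span a space of dimension at most $q/2$, so one of them lies in the span of its predecessors. That span is stable under coordinatewise squaring, and hence has a basis in $\mathbb F_2^q$.

Every binary self-orthogonal code of length $q$ is contained in a self-dual code, and there are $\kappa_q$ of these [16, Chapter 19]. Thus $x\in\mathcal C\otimes\mathbb F$ for some self-dual code $\mathcal C$. If $I$ is an information set of $\mathcal C$, then so is its complement. With $u_0=0$, Cauchy–Schwarz gives
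$$\sum_{x\in\mathcal C\otimes\mathbb F}\prod_{i\in I}|u_{x_i}|\prod_{i\notin I}|u_{x_i}|\le|u|^q.$$
Summing over $\mathcal C$ proves the moment bound.

**Step 2.** Divisibility of $\det L$. Let $\mathcal O$ be the ring of integers of the unramified extension of $\mathbb Q_2$ with residue field $\mathbb F$. Let $[y]\in\mathcal O$ be the multiplicative (Teichmüller) lift of $y$, and let $\operatorname{wt}$ denote the sum of binary digits. Stickelberger's theorem, in the form used in [1], states that
$$\chi(y)=\sum_{i=0}^Dg_i[y]^i\quad(y\in\mathbb F),\qquad g_i\in2^{\operatorname{wt}(i)}\mathcal O.$$
Expand $\sigma_c$ in the vectors $([x]^e)_{x\in\mathbb F^*}\in\mathcal O^D$, $0\le e<D$. Its $e$-th coefficient is divisible by $2^{\mathsf w(e)}$, where
$$\mathsf w(e)=\min\Big\{\sum_{t\in E}\operatorname{wt}(i_t):0\le i_t\le D,\ \sum_{t\in E}t\,i_t\equiv e\pmod D\Big\}.$$
The same holds for every vector of $L$. Thus the nonzero integer $\det L$ is divisible by $2^{\sum_e\mathsf w(e)}$.

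**Step 3.** The average of $\mathsf w$ is at least $\omega_qm-O(1)$. For $q=4$, let $\mathsf a(e)$ be the least number of signed powers of two with sum $e$. For $0<e<D$, the difference $i_1-i_{-1}$ is $e$ or $e-2^m+1$, so $\mathsf w(e)\ge\mathsf a(e)-2$. Minimality of the non-adjacent form [21] gives $\mathsf a(2e)=\mathsf a(e)$ and $\mathsf a(4e\pm1)=\mathsf a(e)+1$. The average $A_m$ of $\mathsf a$ over $0\le e<2^m$ therefore satisfies
$$A_m=\tfrac12(A_{m-1}+A_{m-2}+1)+2^{-m}.$$
Hence $A_m=m/3+O(1)$.

For $q\ge6$, take a minimizing representation of $e\ne0$, and regard powers of two as tokens on $m$ cyclic positions. Each nonzero digit of $i_1$ contributes a single token. Each nonzero digit of another $i_t$ contributes a pair of tokens at distance between $1$ and $q/2$. A carry replaces two tokens at one position by one token at the next. Repeated carries lead to the binary expansion of $e$, so
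$$2\mathsf w(e)=\operatorname{wt}(e)+\#\{\text{singles}\}+\#\{\text{carries}\}.$$
Mark $\lfloor m/(q+1)\rfloor$ disjoint windows of length $q+1$. Suppose $e$ has a one at the center of a window and zeros elsewhere in it. If no carry starts in that window, the central token was there initially and the other positions were empty, so it is a single. Each such window thus accounts for a single or a carry. The pattern has frequency $2^{-q-1}$, and averaging over $e$ proves the claim.

By Steps 2 and 3, $\Delta:=(\det L)^{1/D}\gtrsim D^{\omega_q}$.

**Step 4.** Sublattices. Among the nonzero sublattices minimizing $(\det L')^{1/\operatorname{rank}L'}$, there is a unique largest one [7]. It is invariant under every isometry of $L$. These isometries include coordinatewise multiplication by each $\sigma_c$, and the permutations $x\mapsto yx$ for $y\in\mathbb F^*$. The multiplications act on the coordinate axes by distinct characters, and the permutations are transitive. So the only nonzero invariant subspace is $\mathbb R^D$. The minimizer therefore has full rank and must be $L$. $\square$

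**Proof of Theorem 1.4.** Take the largest $D=2^m-1$ with $D^{2s+1}\le n$. Use the scores of Proposition 5, and let $U=b\cdot\xi+\epsilon$ with independent standard normal noise.

The reverse Minkowski theorem [20] states that if every sublattice of a lattice in $\mathbb R^D$ has determinant at least one, then the sum of $e^{-\pi t^2|w|^2}$ over the lattice is at most $\frac32$, for $t=10(\log D+2)$. Apply it to $L/\Delta$, and put
$$\sigma=(2n)^{-1/2},\qquad\delta=\frac{\sigma\Delta}{2t}.$$
We obtain
$$\sum_{w\in L\setminus\{0\}}e^{-\pi^2\sigma^2|w|^2/\delta^2}\le2^{-4\pi}.\tag{14}$$

Let $L^*$ be the dual lattice. Put $\Lambda_0=\delta L^*$ and $\Lambda_1=\Lambda_0+(\delta/2,0,\dots,0)$. For $i=0,1$, let $\pi_i$ be the prior on $\Lambda_i$ with weights proportional to $e^{-|b|^2/(2\sigma^2)}$. Under $\pi_0$, the law $\nu_0$ is supported on $\delta\mathbb Z$. Under $\pi_1$, it is supported on $\delta(\mathbb Z+\frac12)$. Any two such laws are at distance at least $\delta/2$, so an estimate with error below $\delta/4$ identifies the prior.

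Let $y=b+\sigma G$ with $G\sim N(0,I_D)$. Under $\pi_i$, its density is proportional to
$$e^{-|y|^2/(4\sigma^2)}\sum_{b\in\Lambda_i}e^{-|b-y/2|^2/\sigma^2}.$$
By Poisson summation and (14), the sum is constant in $y$ up to a relative error $2^{-4\pi}$. Under either prior, $y$ is therefore within $10^{-3}$ of $N(0,2\sigma^2I)$ in total variation. In particular, $|b|\le|y|+\sigma|G|\le4\sigma\sqrt D$ with probability at least $0.99$. For such $b$ we have $\sum_jj^{2s}b_j^2\le8$ and $\mathbb EY^4=3+o(1)$, so the model belongs to $\mathcal M_q$.

Let $\Xi$ be the $n\times D$ matrix of observed scores. Since
$$\mathbb E\|\Xi^T\Xi/n-I\|_{HS}^2\le D^2/n\to0,$$
we have $\sigma^2\Xi\Xi^T\preceq I$ with high probability. On this event, the vector of responses can be generated as $\Xi y$ plus an independent $N(0,I-\sigma^2\Xi\Xi^T)$ vector. The two mixture laws of the sample are thus within $0.002+o(1)$ in total variation.

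If some estimator had $\operatorname{Prob}\{W_1(\hat\nu,\nu_0)\ge\delta/4\}<\frac13$ throughout $\mathcal M_q$, it would give a test between the mixtures whose two errors sum to less than $0.7$. This is impossible. Finally,
$$\delta\gtrsim n^{-\frac12+\frac{\omega_q}{2s+1}}/\log n.$$
This exceeds $h$ by a power of $n$ when $\omega_q>\frac14+\frac1{16s+4}$, which gives the stated ranges of $s$. $\square$

## 5. Discussions.

For sub-Gaussian functional predictors, we have found the minimax rate for the optimal value at every margin exponent, and the minimax rate for the distribution of the treatment effect. We have also shown that finitely many moments cannot replace the sub-Gaussian condition for the second problem. Several questions remain.

First, we do not know whether Theorem 1.4 is sharp, or what the minimax rate for $V^*$ is under the fourth moment condition. Second, our estimators require $\alpha,\theta,B$ and optimize over probability measures, and we do not claim that they can be computed in polynomial time. Third, the range $s\le\frac12$ is not covered, since both Proposition 3 and the empirical process bounds use the summability of $j^{-2s}$.
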